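\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Fid}{Fid}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\Lo}{Lo}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
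\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum local asymptotic normality for independent systems:\\
a Lindeberg--Feller theorem and a dimension-free\\ Gaussian--Poisson decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the local asymptotic behaviour of independent quantum systems, without assuming identical distribution, bounded dimension, smoothness or absolute continuity. On a finite parameter set, every bounded infinitesimal product model is close in Le Cam distance, uniformly in the dimensions, to the product of a quantum Gaussian shift model and a quantum Poisson model. It is asymptotically Gaussian if and only if a Lindeberg condition holds for the quantum log-likelihood ratio of Yamagata, Fujiwara and Gill. As an application, we extend the asymptotic achievability of the Holevo bound to nonidentical systems of arbitrary dimension.
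\end{abstract}

\section{Introduction}

Consider a large number of independently prepared quantum systems whose states depend on a common unknown parameter, each system carrying very little information about it. The systems need not be alike, their dimensions may grow or be infinite, and the states need not vary smoothly. What does the joint statistical model look like, and when is it Gaussian? This paper answers both questions.

We begin with the classical answers, which go back to Le Cam \cite{LeCam,JMS}. Let the $k$th observation have density $p_{k,h}$, where $h$ ranges over a finite set containing $0$. Suppose that, as the number of observations grows, the squared Hellinger distances between $p_{k,h}$ and $p_{k,0}$ tend to zero uniformly in $k$ and have a bounded sum. Then the joint model is approximated by the product of a Gaussian shift model and a Poisson model. The first factor collects many small changes of the likelihood, and the second collects rare large ones. The model is asymptotically Gaussian exactly when
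\begin{equation}\label{eq:classical}
\sum_k\int\bigl(\sqrt{p_{k,h}}-\sqrt{p_{k,0}}\bigr)^2\,
1\{|\log(p_{k,h}/p_{k,0})|>\varepsilon\}\longrightarrow0
\end{equation}
for all $h$ and $\varepsilon>0$. Local asymptotic normality (LAN) of smooth i.i.d.\ models is a special case.

Work on quantum LAN (QLAN) has concentrated on sufficient conditions. Gu\c{t}\u{a} and Kahn \cite{GK,KG} constructed channels between i.i.d.\ models and Gaussian shift models, at faithful finite dimensional states with simple spectrum. This strong form of QLAN has been extended to pure states in infinite dimension \cite{BGN}, to models of fixed low rank \cite{LN}, and recently to finite dimensional unitary models with arbitrary spectrum \cite{YT}. A weak form based on the Connes cocycle appears in \cite{GJ}.

Yamagata, Fujiwara and Gill \cite{YFG} called a Hermitian operator $L$ a quantum log-likelihood ratio of $\sigma$ relative to $\rho$ if $\sigma=e^{L/2}\rho e^{L/2}$. They proved that a finite dimensional i.i.d.\ model is weakly QLAN when this ratio exists and is twice differentiable \cite[Theorem 2.10]{YFG}. They deduced that the Holevo bound is achievable on any countable dense set of local parameters \cite[Theorem 3.1]{YFG}. Fujiwara and Yamagata later allowed a negligible singular part \cite{FY20}. They also proved representation and efficiency theorems for sequences, possibly non-i.i.d., that are assumed to be weakly QLAN and $D$-extendible \cite{FY23}. See \cite{YCH} for achievability in finite dimensional i.i.d.\ models. Poisson states, which describe rare quantum events, were studied by Tsang \cite{Tsang}. None of these works gives a necessary condition for asymptotic normality of independent systems, or describes the general case in which it fails.

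Our purpose is to prove the quantum counterparts of both classical statements, with approximation by channels in trace norm. Theorem~\ref{thm:GP} gives the Gaussian--Poisson decomposition, with bounds independent of the number and dimensions of the systems. Theorem~\ref{thm:Lind} replaces the smoothness hypothesis of \cite{YFG} by a condition that is necessary and sufficient. The main obstacle is the lack of compactness: the spectra may occupy arbitrarily many scales, and the Gaussian and Poisson parts cannot be separated by the size of the eigenvalues.

Section~\ref{sec:main} states these results. Section~\ref{sec:app} treats the Holevo bound and gives examples. The proofs are collected in Appendix~\ref{sec:proofs}.

We also note the limits of this work. The two main theorems concern finite parameter sets, as is usual for weak convergence of experiments. Their proofs pass to subsequences and give no rates. Independence is used throughout.

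\section{Main results}\label{sec:main}

\subsection{Comparison of quantum statistical models}

Hilbert spaces are separable, inner products are linear in the second argument, and $\ii=\sqrt{-1}$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. A \emph{model} is a family of normal states on $B(\cH)$ or on a hybrid algebra $L^\infty(\R^c)\otimes B(\cH)$. A \emph{channel} is the predual of a normal unital completely positive map. The \emph{Le Cam distance} between $\cS=\{\rho_h\}_{h\in H}$ and $\cS'=\{\rho_h'\}_{h\in H}$ is
\[
\Delta(\cS,\cS'):=\max\Bigl\{\inf_\Gamma\sup_h\|\Gamma(\rho_h)-\rho'_h\|_1,\
\inf_{\Gamma'}\sup_h\|\Gamma'(\rho'_h)-\rho_h\|_1\Bigr\},
\]
where $\Gamma,\Gamma'$ are channels. It obeys the triangle inequality and does not increase when both models are tensored with a third.

For positive trace class operators, let $\Fid(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$. The Bures distance $b$ is given by
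\[
b(\rho,\sigma)^2:=\Tr\rho+\Tr\sigma-2\Fid(\rho,\sigma).
\]
An operator $A$ with $AA^*=\rho$ is an \emph{amplitude} of $\rho$. For any such $A$, the distance $b(\rho,\sigma)$ is the infimum of $\|A-B\|_2$ over the amplitudes $B$ of $\sigma$ \cite{Uhlmann}.

\begin{defn}
Let $H=\{0,1,\dots,m\}$, and let $\rho_{k,h}$ be density operators on $\cH_k$, for finitely many $k$. The model $\cS=\{\bigotimes_k\rho_{k,h}\}_{h\in H}$ is an \emph{$(R,\delta)$-product model} if, for every $h$,
\[
\sum_kb(\rho_{k,0},\rho_{k,h})^2\le R^2,\qquad \max_kb(\rho_{k,0},\rho_{k,h})\le\delta .
\]
A sequence $\cS^{(n)}$ of $(R,\delta_n)$-product models with $\delta_n\to0$ is a \emph{null array}.
\end{defn}

In a null array the states, the spaces and the number of factors all depend on $n$. We usually omit this index.

\subsection{Gaussian and Poisson models}

Let $\cV$ be a finite dimensional complex Hilbert space. On the bosonic Fock space over $\cV$, the coherent vectors $|\zeta\rangle$ and Weyl operators $D(\kappa)$ satisfy
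\[
\langle\zeta|\zeta'\rangle=e^{\ip{\zeta}{\zeta'}-(\|\zeta\|^2+\|\zeta'\|^2)/2},\qquad
D(\kappa)|\zeta\rangle=e^{-\ii\Im\ip{\kappa}{\zeta}}|\zeta+\kappa\rangle .
\]
Given a real subspace $\cK\subset\cV$, let $\cM(\cK)$ be the von Neumann algebra generated by $D(\ii x)$, $x\in\cK$. Let $\phi_\zeta$ be the restriction of the state $|\zeta\rangle$ to this algebra. Then
\begin{equation}\label{eq:char}
\phi_\zeta(D(\ii x))=e^{2\ii\Re\ip{x}{\zeta}-\|x\|^2/2},\qquad
\|\phi_\zeta-\phi_{\zeta'}\|_1\le2\|\zeta-\zeta'\| .
\end{equation}

\begin{defn}
A \emph{Gaussian shift model} with $\dim\cV$ modes is a model $\cG=\{\phi_{\zeta_h}\}_{h\in H}$. A \emph{Poisson model} with positive trace class intensities $\gamma_h$ is a model $\cP=\{\Pi(\gamma_h)\}_{h\in H}$, where
\[
\Pi(\gamma):=e^{-\Tr\gamma}\bigoplus_{j\ge0}\frac{\gamma^{\otimes j}}{j!}.
\]
\end{defn}

If $(x_i)$ is a basis of $\cK$, then $\phi_\zeta$ is the state $N(\mu,\Sigma)$ of \cite{YFG}, with $\mu_i=2\Re\ip{x_i}{\zeta}$ and $\Sigma_{ij}=\ip{x_j}{x_i}$. Bringing the form $\Im\ip{\cdot}{\cdot}$ on $\cK$ into normal form identifies $\cM(\cK)$ with $L^\infty(\R^c)\otimes B(L^2(\R^l))$. The state $\phi_\zeta$ then becomes the product of a classical normal law with identity covariance and $l$ displaced thermal states, possibly at zero temperature \cite{Holevo}. A tensor product of Gaussian shift models is again one.

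\subsection{Gaussian--Poisson decomposition}

\begin{thm}\label{thm:GP}
For every $m$, $R$ and $\varepsilon>0$ there are $\delta>0$ and $C<\infty$ with the following property. For every $(R,\delta)$-product model $\cS$ indexed by $\{0,\dots,m\}$, there are a Gaussian shift model $\cG$ with at most $C$ modes and a Poisson model $\cP$ with $\max_h\Tr\gamma_h\le C$ such that
\[
\Delta(\cS,\cG\otimes\cP)\le\varepsilon .
\]
\end{thm}

The constants do not depend on the number of systems, their dimensions or the spectra of their states. Every Poisson model occurs, since $n$ copies of $(1-\Tr\gamma_h/n)\oplus\gamma_h/n$ form a null array that converges to $\{\Pi(\gamma_h)\}$.

\subsection{Quantum Lindeberg condition}

A sequence of models is \emph{asymptotically Gaussian} if $\Delta(\cS^{(n)},\cG^{(n)})\to0$ for some Gaussian shift models $\cG^{(n)}$.

\begin{defn}
Let $\rho$ and $\sigma$ have eigenvalues $p_u$ and $q_v$, with orthonormal eigenbases $(e_u)$ and $(e'_v)$. Their \emph{Lindeberg defect} is
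\[
\Lambda(\rho,\sigma):=b(\rho,\sigma)^2-\chi(\rho,\sigma),\qquad
\chi(\rho,\sigma):=\frac12\sum_{p_u+q_v>0}\frac{(p_u-q_v)^2}{p_u+q_v}|\ip{e_u}{e'_v}|^2 .
\]
\end{defn}

The quantity $\chi$ is Petz's quasi-entropy \cite{Petz} for the triangular discrimination. We shall see that $\Lambda\ge0$.

\begin{thm}\label{thm:Lind}
For a null array $\cS^{(n)}$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\cS^{(n)}$ is asymptotically Gaussian.
\item[\rm(ii)] For every $h$ and every $\varepsilon>0$,
\[
\sum_k\ \inf_{L=L^*,\ \|L\|\le\varepsilon}\ b\bigl(\rho_{k,h},\,e^{L/2}\rho_{k,0}e^{L/2}\bigr)^2\longrightarrow0 .
\]
\item[\rm(iii)] For every $h$, $\ \sum_k\Lambda(\rho_{k,0},\rho_{k,h})\to0$.
\end{itemize}
\end{thm}

Condition (ii) says that, after a negligible change of the states, log-likelihood ratios in the sense of \cite{YFG} exist and are uniformly small. Under the hypothesis of \cite[Theorem 2.10]{YFG}, the ratio of $\rho_{\theta_0+h/\sqrt n}$ relative to $\rho_{\theta_0}$ has norm $O(n^{-1/2})$, so the sum in (ii) is eventually zero. For commuting states,
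\begin{equation}\label{eq:commuting}
\Lambda(\rho,\sigma)=\sum_u\frac{(\sqrt{p_u}-\sqrt{q_u})^4}{2(p_u+q_u)},
\end{equation}
and (iii) is equivalent to \eqref{eq:classical}. Since (iii) involves only pairs of states and has nonnegative terms, we obtain the following.

\begin{cor}
A null array is asymptotically Gaussian if and only if its restriction to each pair $\{0,h\}$ is. The tensor product of two null arrays is asymptotically Gaussian if and only if both factors are.
\end{cor}

\section{Applications to quantum statistics}\label{sec:app}

\subsection{Achievability of the Holevo bound}

Let the states $\rho_{k,h}$ now be indexed by $h\in\R^d$. Suppose that there are Hermitian operators $L_{k,1},\dots,L_{k,d}$ with $\Tr\rho_{k,0}L_{k,i}=0$ and $\max_{k,i}\|L_{k,i}\|\to0$ such that, for every $r$,
\begin{equation}\label{eq:linear}
\sup_{|h|\le r}\sum_kb\bigl(\rho_{k,h},\,e^{h^iL_{k,i}/2}\rho_{k,0}e^{h^iL_{k,i}/2}\bigr)^2\longrightarrow0 .
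\end{equation}
Here the repeated index $i$ is summed. This is the Lindeberg condition with ratios linear in $h$. Suppose also that the Fisher information matrices $J_{ij}=\sum_k\Re\Tr\rho_{k,0}L_{k,i}L_{k,j}$ and their inverses are bounded in $n$.

For a real weight matrix $G>0$, the Holevo bound is $C^{(n)}:=\inf\Tr GV$. The infimum is over real symmetric matrices $V$ and bounded Hermitian operators $X_{k,i}$ such that
\[
\sum_k\Re\Tr\rho_{k,0}X_{k,i}L_{k,j}=\delta_{ij},\qquad
V\ge\Bigl[\sum_k\Tr\rho_{k,0}X_{k,i}X_{k,j}\Bigr]_{ij}.
\]

\begin{thm}\label{thm:Holevo}
Under these assumptions there are estimators of $h$ on $\bigotimes_k\rho_{k,h}$ whose means $\mu_h^{(n)}$ and covariance matrices $V_h^{(n)}$ satisfy, for every $r$,
\[
\sup_{|h|\le r}\Bigl(|\mu^{(n)}_h-h|+|\Tr GV_h^{(n)}-C^{(n)}|\Bigr)\longrightarrow0 .
\]
\end{thm}

In the setting of \cite[Theorem 3.1]{YFG}, take $L_{k,i}=L_i/\sqrt n$, where $L_i$ is the derivative of the log-likelihood ratio at $\theta_0$. Averaging the $X_{k,i}$ over $k$ shows that $C^{(n)}$ is then the Holevo bound of a single system. Theorem~\ref{thm:Holevo} thus extends that result to nonidentical systems of any dimension, uniformly on bounded sets of local parameters.

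\subsection{Examples}

\begin{example}[Pure states]\label{ex:pure}
For pure states, $\chi=1-\Fid^2$ and $\Lambda=b^4/4$. Hence every null array of pure states is asymptotically Gaussian, in agreement with \cite{BGN,GKi}. No smoothness is involved. For instance, one may take $n$ copies of the wave function $1_{[h/n,\,1+h/n]}\in L^2(\R)$.
\end{example}

\begin{example}[The exact likelihood ratio need not be small]
Take $n$ copies of one of the qubit states
\[
\rho_0=\begin{pmatrix}1-n^{-2}&0\\0&n^{-2}\end{pmatrix},\qquad
\rho_1=\frac{S\rho_0S}{\Tr S\rho_0S},\qquad
S=\begin{pmatrix}1&n^{-1/2}\\n^{-1/2}&2\end{pmatrix}.
\]
The product states are within $O(1/n)$ of a null array of pure states, so the model is asymptotically Gaussian. The log-likelihood ratio $L$ is unique. It has an eigenvalue tending to $2\log2$, whose probability under $\rho_0$ is $(1+o(1))/n$. Therefore
\[
n\Tr\rho_0(e^{L/2}-1)^2\,1\{|L|>1\}\longrightarrow1 .
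\]
The literal translation of \eqref{eq:classical} is thus not necessary for asymptotic normality. This explains the infimum in condition (ii).
\end{example}

\begin{example}[Growing dimension]
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices and $P$ a projection of rank $r_n\ge1$ on $\C^n$. For $h$ in a finite subset of $\{|h|\le1/2\}$ containing $0$ and another point, take $n$ copies of
\[
\rho_h=\frac1{2n}\bigl(I+r_n^{-1/2}h^i\sigma_i\otimes P\bigr).
\]
These states are faithful, and the total Fisher information at $h=0$ is the identity matrix for every $r_n$. By \eqref{eq:commuting}, $n\Lambda(\rho_0,\rho_h)$ is of exact order $|h|^4/r_n$. The array is therefore asymptotically Gaussian if and only if $r_n\to\infty$. For $r_n=1$ it converges to the Poisson model with intensities $(I+h^i\sigma_i)/2$.
\end{example}

\section{Concluding remarks}

We have shown that bounded infinitesimal products of quantum statistical models split into a Gaussian and a Poisson factor, uniformly in the dimensions. We have also characterised the arrays for which the Gaussian factor suffices. The log-likelihood ratio of \cite{YFG}, which was introduced to formulate a sufficient condition, turns out to express the necessary one too.

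Several questions remain. We do not know how $\delta$ and $C$ in Theorem~\ref{thm:GP} should depend on $m$, $R$ and $\varepsilon$. Good bounds in $m$ would allow growing parameter sets. It would also be of interest to find a version of Theorem~\ref{thm:Lind} for dependent systems, such as the quantum Markov chains of \cite{GKG}.

\appendix
\section{Proofs}\label{sec:proofs}

We split the perturbation of an amplitude of the reference state into three parts. One lives on a subspace of bounded total probability and gives the Poisson factor. One moves weight to much smaller eigenvalues and gives coherent states. The last connects comparable eigenvalues and gives thermal and classical Gaussian variables.

Some of the tools are familiar. Lemma~\ref{lem:Uhl} is a form of Uhlmann's theorem; for pure state models see \cite{GKi,GKG}. The freedom in choosing an amplitude is treated as a nuisance parameter, as in \cite{Zhou}. The fine spectral partitions come from the proof of the Weyl--von Neumann theorem \cite[Section X.2]{Kato}. The stopping rule of Lemma~\ref{lem:trim} is in the spirit of \cite{Cuculescu}.

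\subsection{Product amplitudes}

We add to each $\cH_k$ an infinite dimensional summand on which all states vanish. Unless stated otherwise, an operator $A$ is a sequence, indexed by $n$, of block diagonal operators on $\bigoplus_k\cH_k$, with blocks $A_{[k]}$. Limits are taken as $n\to\infty$. Put
\[
W:=\bigoplus_k\sqrt{\rho_{k,0}},\qquad \ip AB:=\Tr A^*B .
\]
We use three terms.
\begin{itemize}
\item $\zeta$ is \emph{diffuse} if $\|\zeta\|_2$ is bounded and $\max_k\|\zeta_{[k]}\|_2\to0$.
\item $\zeta$ is \emph{admissible} if it is diffuse and $\sum_k|\ip{W_{[k]}}{\zeta_{[k]}}|$ is bounded.
\item $a$ is \emph{small} if $\|a\|\to0$, the norms $\|aW\|_2$ and $\|a^*W\|_2$ are bounded, and $\Tr\rho_{k,0}a_{[k]}=0$ for all $k$.
\end{itemize}
For diffuse $\zeta$, let
\[
\Phi(\zeta):=e^{-\ip W\zeta}\bigotimes_k(W+\zeta)_{[k]},\qquad
\omega[\zeta]:=\frac{\Phi(\zeta)\Phi(\zeta)^*}{\|\Phi(\zeta)\|_2^2}.
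\]

\begin{lem}\label{lem:calc}
{\rm(a)} For diffuse $\zeta,\zeta'$, we have $\limsup\|\omega[\zeta]-\omega[\zeta']\|_1\le2\limsup\|\zeta-\zeta'\|_2$.

In the remaining parts $\zeta,\zeta'$ are admissible, $a$ is small, $x$ is small and Hermitian, and operator remainders are measured in $\|\cdot\|_2$.
\begin{itemize}
\item[\rm(b)] $\ip{\Phi(\zeta)}{\Phi(\zeta')}=e^{\ip{\zeta}{\zeta'}}+o(1)$. In particular, $\Phi(\zeta)=\Phi(\zeta')+o(1)$ if $\|\zeta-\zeta'\|_2\to0$.
\item[\rm(c)] $\bigl(\bigotimes_k(1+a_{[k]})\bigr)\Phi(\zeta)=e^{\ip{a^*W}{\zeta}}\Phi(\zeta+aW)+o(1)$.
\item[\rm(d)] $\bigl(\bigotimes_ke^{\ii x_{[k]}}\bigr)\Phi(\zeta)=e^{\ii\ip{xW}{\zeta}-\|xW\|_2^2/2}\,\Phi(\zeta+\ii xW)+o(1)$.
\item[\rm(e)] $\|\omega[\zeta+\ii Wx]-\omega[\zeta]\|_1\to0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $u_k,u_k'$ be the normalisations of $(W+\zeta)_{[k]}$ and $(W+\zeta')_{[k]}$. Then
\[
1-|\ip{u_k}{u'_k}|^2\le\|(\zeta-\zeta')_{[k]}\|_2^2\big/\|(W+\zeta)_{[k]}\|_2^2 ,
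\]
and the denominators tend to $1$ uniformly. The two product purifications have trace distance $2(1-\prod_k|\ip{u_k}{u'_k}|^2)^{1/2}$, and the partial trace is contractive.

(b) Use $\prod_k(1+z_k)=\exp\sum_kz_k+o(1)$, which holds when $\sum_k|z_k|$ is bounded and $\max_k|z_k|\to0$.

(c) The left side equals $e^{\ip W{a\zeta}}\Phi(\zeta+aW+a\zeta)$. Here $a\zeta$ is admissible by the Schwarz inequality, and $\|a\zeta\|_2\to0$. Apply (b).

(d) Write $e^{\ii x}(W+\zeta)=W+\zeta+\ii xW+r$. Then $\|r\|_2\le\|x\|(\|xW\|_2+\|\zeta\|_2)\to0$. Moreover,
\[
\ip{W_{[k]}}{r_{[k]}}=\ii\ip{(xW)_{[k]}}{\zeta_{[k]}}-\tfrac12\|(xW)_{[k]}\|_2^2
+O\Bigl(\|x\|\bigl(\|(xW)_{[k]}\|_2^2+\|\zeta_{[k]}\|_2^2\bigr)\Bigr).
\]
So $r$ is admissible, and we conclude as in (c).

(e) We have $(W+\zeta)e^{\ii x}=W+\zeta+\ii Wx+o(1)$. Right multiplication by a unitary does not change the state, so (a) applies.
\end{proof}

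\begin{lem}\label{lem:Uhl}
Let $H$ be finite. Let $X_h:\cH_0\to\cH_1$ and $Y_h:\cH_0\to\cH_2$ be sequences of Hilbert--Schmidt operators, between spaces depending on $n$, whose Hilbert--Schmidt norms tend to $1$. If $\|X_h^*X_{h'}-Y_h^*Y_{h'}\|_1\to0$ for all $h,h'$, then the normalised models $\{X_hX_h^*\}$ and $\{Y_hY_h^*\}$ have Le Cam distance tending to $0$.
\end{lem}

\begin{proof}
Form the row operators $X=(X_h)_h$ and $Y=(Y_h)_h$, with polar decompositions $U|X|$ and $U'|Y|$. The Powers--St{\o}rmer inequality gives
\[
\|\,|X|-|Y|\,\|_2^2\le\|X^*X-Y^*Y\|_1\to0 .
\]
Hence the contraction $S=U'U^*$ satisfies $\|SX_h-Y_h\|_2\to0$. For any state $\sigma$, the channel $\rho\mapsto S\rho S^*+\Tr[(1-S^*S)\rho]\,\sigma$ gives one direction. The other is symmetric.
\end{proof}

\subsection{Decomposition of the perturbation}\label{sec:dec}

In Sections~\ref{sec:dec}--\ref{sec:gauss}, $\xi_1,\dots,\xi_m$ are admissible and each $W\xi_i$ is Hermitian. The parameter set $H$ is a finite subset of $\R^m$ containing $0$. For a list $(\zeta_i)$ we write $\zeta(h)=h^i\zeta_i$. Let $R$ bound all $\|\xi_i\|_2$ and $\|\xi(h)\|_2$, $h\in H$.

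For integers $j\le0$, let $E_j$ be the spectral projection of $W$ for $[2^j,2^{j+1})$. It has finite rank. Let $E_{-\infty}$ be the projection onto $\ker W$. Define
\[
\Up_M\zeta:=\sum_{j'>j+M}E_{j'}\zeta E_j,\qquad
\Lo_M\zeta:=\sum_{j'<j-M}E_{j'}\zeta E_j ,
\]
where the smaller index may be $-\infty$. In an eigenbasis of $W$ with eigenvalues $w_u$, Hermiticity of $W\xi$ reads $w_u\xi_{uv}=w_v\overline{\xi_{vu}}$. Hence
\begin{equation}\label{eq:up}
\|\Up_M\xi(h)\|_2\le2^{-M}\|\xi(h)\|_2\qquad(h\in\R^m).
\end{equation}

For $\beta>0$, let $q_j\le E_j$ be the spectral projection of $\sum_iE_j\xi_i^*\xi_iE_j$ for $(\beta^24^j,\infty)$. Put $Q_\beta:=E_{-\infty}+\sum_jq_j$. This projection commutes with every $E_j$ and increases as $\beta$ decreases. By construction,
\begin{equation}\label{eq:Q}
\|\xi_i(1-Q_\beta)E_j\|\le\beta2^j,\qquad
\sum_j4^j\rank(q_j)_{[k]}\le\beta^{-2}\sum_i\|(\xi_i)_{[k]}\|_2^2 .
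\end{equation}
In particular, $\|WQ_\beta\|_2$ is bounded for fixed $\beta$, and so $\xi_iQ_\beta$ is admissible.

A bound on each column block, as in \eqref{eq:Q}, does not control the operator norm of their sum. The next lemma repairs this at little cost.

\begin{lem}\label{lem:trim}
Suppose that $vE_{-\infty}=0$, that $v=\Lo_Mv$, and that $\|vE_j\|\le\beta2^j$ for all $j$. Then there is an operator $a=\Lo_Ma$ with
\[
\|a\|^2\le\beta+\beta^2,\qquad \|v-aW\|_2^2\le\tfrac43\beta\|v\|_2^2,\qquad \|a^*W\|_2\le2^{-M}\|v\|_2 .
\]
\end{lem}

\begin{proof}
Put $c_j=vE_jW^{-1}$. Then $\|c_j\|\le\beta$ and $\sum_j4^j\|c_j\|_2^2\le\|v\|_2^2$. We choose projections $p_j\le E_j$ for $j=0,-1,\dots$ in turn. Let $s_j$ be the spectral projection of
\[
S_j:=\sum_{j'>j}c_{j'}p_{j'}c_{j'}^*
\]
for $(\beta,\infty)$, and let $p_j$ project onto the kernel of $s_jc_j$ within the range of $E_j$. All these operators are block diagonal.

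The increment $c_jp_jc_j^*$ has norm at most $\beta^2$. It is supported in the range of $1-s_j$, which reduces $S_j$ and on which $S_j\le\beta$. By induction, $\|S_j\|\le\beta+\beta^2$ for all $j$. Hence $a:=\sum_jc_jp_j$ converges strongly and obeys the first bound.

Next, $\rank(E_j-p_j)\le\rank s_j\le\beta^{-1}\sum_{j'>j}\|c_{j'}\|_2^2$. Therefore
\[
\|v-aW\|_2^2=\sum_j\|c_j(E_j-p_j)W\|_2^2
\le\beta\sum_{j'}\|c_{j'}\|_2^2\sum_{j<j'}4^{j+1}\le\tfrac43\beta\|v\|_2^2 .
\]
Finally, $\|a^*W\|_2^2=\sum_j\|Wc_jp_j\|_2^2\le\sum_j4^{j-M}\|c_j\|_2^2$.
\end{proof}

Call a diffuse $f$ \emph{banded of width $M$} if $\ip{W_{[k]}}{f_{[k]}}=0$ for all $k$ and
\[
f=\sum_{|j-j'|\le M}E_{j'}fE_j,\qquad \sup_j2^{-j}\|fE_j\|\to0,
\]
where $j,j'$ are finite.

\begin{lem}\label{lem:dec}
Let $\tau>0$. Along a subsequence there are fixed $\beta>0$ and $M$, and operators $a_i,f_i$, such that
\[
\limsup\|\xi_i-\xi_iQ_\beta-a_iW-f_i\|_2\le\tau .
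\]
Here $a_i=\Lo_Ma_i$ is small, $\|a_i^*W\|_2\to0$, $f_i$ is banded of width $M$, and $\|f(h)\|_2\le\|\xi(h)\|_2$.
\end{lem}

\begin{proof}
Pass to a subsequence along which $\|\xi_iQ_{1/p}\|_2^2$ converges for all $i$ and all $p\in\mathbb N$. These limits increase with $p$ to some $\alpha_i\le R^2$. Choose $\beta_n\to0$ so slowly that $\|\xi_iQ_{\beta_n}\|_2^2\to\alpha_i$. Then we can fix $\beta$ with
\[
\limsup\|\xi_i(Q_{\beta_n}-Q_\beta)\|_2\le\tau/3 .
\]
Put $\xi_i'=\xi_i(1-Q_{\beta_n})$. The same argument applies to the monotone quantities $\|\Lo_M\xi'_i\|_2^2$. It gives a further subsequence, integers $M_n\to\infty$, and a fixed $M\le M_n$ with
\[
\limsup\|\Lo_M\xi'_i-\Lo_{M_n}\xi'_i\|_2\le\tau/3,\qquad 2^{-M}R\le\tau/3 .
\]
Apply Lemma~\ref{lem:trim} to $\Lo_{M_n}\xi'_i$, with $\beta_n$ and $M_n$. This gives $a_i$ with $\|a_i\|\to0$, $\|a_i^*W\|_2\to0$ and $a_iW=\Lo_{M_n}\xi'_i+o(1)$. It is centred at every site because $E_ja_iE_j=0$.

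Let $f_i'=\xi_i'-\Lo_M\xi'_i-\Up_M\xi'_i$. By \eqref{eq:up}, the required estimate holds with $f'_i$ in place of $f_i$. It remains to centre $f'_i$. Let $\pi$ be the orthogonal projection that removes from each block its component along $W_{[k]}$, and put $f_i=\pi f_i'$. Then $f'_i-f_i=zW$, where $z$ is scalar on each block and $\|z\|\to0$. So $f_i$ is banded, by \eqref{eq:Q}. For every admissible $\zeta$ we have $\|\zeta-\pi\zeta\|_2\to0$. Applying $\pi$ to the remainder therefore gives the estimate for $f_i$. All the $f_i$ arise from the $\xi_i$ by the same linear contraction, which proves the last claim.
\end{proof}

\subsection{The coherent and Poisson factors}

Keep the notation of Lemma~\ref{lem:dec} and put $\eta_i=\xi_iQ_\beta$. Along a subsequence, the Gram matrix of the $a_iW$ converges to that of some vectors $v_i\in\C^m$.

\begin{lem}\label{lem:coh}
Let $\zeta_i=\eta_i+f_i$ for all $i$, or $\zeta_i=f_i$ for all $i$. Then
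\[
\Delta\bigl(\{\omega[\zeta(h)+a(h)W]\},\ \{|v(h)\rangle\langle v(h)|\otimes\omega[\zeta(h)]\}\bigr)\to0 .
\]
\end{lem}

\begin{proof}
We have $\ip{a_iW}{f_{i'}}=0$ and $|\ip{a_iW}{\eta_{i'}}|\le\|a_i\|\,\|WQ_\beta\|_2R\to0$. Write
\[
A_h=\bigotimes_k(1+a(h)_{[k]}),\qquad \Phi_h=\Phi(\zeta(h)),\qquad \Psi_h=\Phi(\zeta(h)+a(h)W).
\]
Since $\|a(h)^*W\|_2\to0$, parts (b) and (c) of Lemma~\ref{lem:calc} give
\[
A_h\Phi_h=\Psi_h+o(1),\qquad A_h^*\Psi_{h'}=e^{\ip{v(h)}{v(h')}}\Psi_{h'}+o(1),\qquad A_{h'}^*\Phi_h=\Phi_h+o(1).
\]
The $\Phi_h$ and $\Psi_h$ are bounded in $\|\cdot\|_2$. Thus, with errors $o(1)$ in trace norm,
\[
\Psi_h^*\Psi_{h'}\approx\Phi_h^*(A_h^*\Psi_{h'})\approx e^{\ip{v(h)}{v(h')}}\Phi_h^*\Psi_{h'},\qquad
\Phi_h^*\Psi_{h'}\approx(A_{h'}^*\Phi_h)^*\Phi_{h'}\approx\Phi_h^*\Phi_{h'} .
\]
Now apply Lemma~\ref{lem:Uhl} to $X_h=\Psi_h/\|\Psi_h\|_2$ and $Y_h=|v(h)\rangle\otimes\Phi_h/\|\Phi_h\|_2$.
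\end{proof}

\begin{lem}\label{lem:Poi}
For every $\tau>0$ there are Poisson models $\cP^{(n)}$, with intensities of bounded trace, such that
\[
\limsup\Delta\bigl(\{\omega[\eta(h)+f(h)]\},\ \cP^{(n)}\otimes\{\omega[f(h)]\}\bigr)\le\tau .
\]
\end{lem}

\begin{proof}
We first construct a projection that almost supports $\eta$ and almost commutes with $W$. Fix positive integers $M'$ and $T$. Let $F_t$ be the spectral projection of $W$ for $[2^{t/T},2^{(t+1)/T})$, $t\in\mathbb Z$. Let $P_t\le F_t$ project onto the span of the ranges of $F_tq_j$ and $F_t\xi_iq_j$, over all $i$ and all $j\ge\lfloor t/T\rfloor-M'$. Put $P=E_{-\infty}+\sum_tP_t$ and $P^\perp=1-P$.

Then $P\ge Q_\beta$, so $\eta(h)P=\eta(h)$. Also, $P^\perp$ annihilates the range of $\eta(h)-\Up_{M'}\eta(h)$. By \eqref{eq:up},
\[
\|\eta(h)-P\eta(h)P\|_2\le2^{-M'}R .
\]
Counting ranks and using \eqref{eq:Q}, we get
\begin{equation}\label{eq:mass}
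\|(WP)_{[k]}\|_2^2\le(m+1)T\sum_j\rank(q_j)_{[k]}\sum_{j'\le j+M'}4^{j'+1}
\le C_0T\sum_i\|(\xi_i)_{[k]}\|_2^2 ,
\end{equation}
where $C_0$ depends only on $m,M',\beta$. The operator $\widetilde W=\sum_t2^{t/T}F_t$ commutes with $P$ and $W$, and $0\le W-\widetilde W\le W/T$. Hence
\[
\|P^\perp WP\|_2\le\|(W-\widetilde W)P\|_2\le\|WP\|_2/T\le R\sqrt{C_0m/T}.
\]
For banded $f$, both $\sup_j2^{-j}\|fE_j\|$ and $\sup_j2^{-j}\|E_jf\|$ tend to $0$. Since $P$ commutes with the $E_j$ and $\sum_j4^j\rank(PE_j)\le\|WP\|_2^2$ is bounded, it follows that $\|fP\|_2+\|Pf\|_2\to0$.

Set
\[
B_h=P(W+\eta(h))P,\qquad B_h'=P^\perp(W+f(h))P^\perp .
\]
Choosing first $M'$ and then $T$ large, we arrange that
\[
\limsup\|W+\eta(h)+f(h)-B_h-B'_h\|_2\le2^{-M'}R+2R\sqrt{C_0m/T}\le\tau/4 .
\]
By \eqref{eq:mass}, $B_h+B'_h-W$ is diffuse. By Lemma~\ref{lem:calc}(a), passing to the amplitude $B_h+B_h'$ costs at most $\tau/2$ in the limit.

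Let $\gamma_{k,h}=(B_hB_h^*)_{[k]}$ and $p_{k,h}=\Tr\gamma_{k,h}$. Let $\sigma_{k,h}$ be the normalisation of $(B'_hB_h'^*)_{[k]}$. By \eqref{eq:mass} and diffuseness,
\[
\sum_kp_{k,h}=O(1),\qquad \max_kp_{k,h}\to0,\qquad \max_k\|\sigma_{k,h}-\sigma_{k,0}\|_1\to0 .
\]
The norms of the blocks of $B_h+B_h'$ tend to $1$ uniformly. So, up to $o(1)$ in trace norm, the new product state is
\begin{equation}\label{eq:split}
\bigotimes_k\bigl(\gamma_{k,h}\oplus(1-p_{k,h})\sigma_{k,h}\bigr).
\end{equation}

Compare \eqref{eq:split} with $\bigotimes_k\bigl[((1-p_{k,h})\oplus\gamma_{k,h})\otimes\sigma_{k,h}\bigr]$. From the latter we obtain \eqref{eq:split} exactly: at each site, keep the particle in the state $\gamma_{k,h}$ if it is present, and keep $\sigma_{k,h}$ otherwise. Conversely, measure $P_{[k]}$ in \eqref{eq:split}, and supply $\sigma_{k,0}$ whenever the outcome is $1$. The error is at most $\sum_kp_{k,h}\|\sigma_{k,h}-\sigma_{k,0}\|_1\to0$.

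Next, $\|\Pi(\gamma_{k,h})-((1-p_{k,h})\oplus\gamma_{k,h})\|_1\le2p_{k,h}^2$, and these errors have sum $o(1)$. The models $\{\bigotimes_k\Pi(\gamma_{k,h})\}$ and $\cP^{(n)}:=\{\Pi(B_hB_h^*)\}$ are equivalent. In one direction we shuffle the particles at random, and in the other we measure their site labels and sort them. Thus $\{\omega[\eta(h)+f(h)]\}$ is within $\tau/2+o(1)$ of $\cP^{(n)}\otimes\{\bigotimes_k\sigma_{k,h}\}$.

Repeat the argument with the same $P$ and with $\eta$ replaced by $0$. The Poisson factor then does not depend on $h$. So $\{\omega[f(h)]\}$ is within $\tau/2+o(1)$ of $\{\bigotimes_k\sigma_{k,h}\}$, which completes the proof.
\end{proof}

\subsection{The remaining Gaussian factor}\label{sec:gauss}

Fix a positive integer $T$, unrelated to the previous one, and define $F_t$ as above. An operator $c$ has \emph{degree} $l$ if $c=\sum_tF_{t-l}cF_t$. The operators
\[
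c_{i,l}:=\sum_tF_{t-l}f_iF_tW^{-1}\qquad(|l|<(M+1)T)
\]
have degree $l$, and $f_i=\sum_lc_{i,l}W$. Their summands have orthogonal domains and ranges, so $\|c_{i,l}\|\le\sup_j2^{-j}\|f_iE_j\|\to0$. Their nonzero entries in an eigenbasis of $W$ connect eigenvalues whose ratio lies between $2^{-M-1}$ and $2^{M+1}$. They are centred at every site, because $f_i$ is. Hence they are small.

Let $\cA$ be the complex span of the sequences $c_{i,l}$ and $c_{i,l}^*$. Its dimension is at most $4m(M+1)T$. Pass to a subsequence along which $\ip{cW}{c'W}$ converges for all $c,c'\in\cA$. Let $\cV$ be the quotient of $\cA$ by the null space of the limiting form, and write $[c]$ for the class of $c$. Put
\[
\cK:=\{[x]:x=x^*\in\cA\},\qquad g_i:=\Bigl[\sum_lc_{i,l}\Bigr].
\]
Let $\cN$ be the orthogonal complement of $\cK$ for $\Re\ip\cdot\cdot$. The next lemma shows that directions in $\cN$ correspond approximately to right unitary rotations of the amplitude.

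\begin{lem}\label{lem:gauge}
If $[c]\in\cN$, there is a Hermitian $y\in\cA$ with
\[
\limsup\|cW-\ii Wy\|_2\le2^{M+2}\|[c]\|/T .
\]
\end{lem}

\begin{proof}
Write $c=\sum_lc_l$ with $c_l\in\cA$ of degree $l$. Write $\sum_l2^{l/T}c_l=x+\ii y$ with $x,y\in\cA$ Hermitian. Comparing matrix entries gives
\[
\|cW-W(x+\ii y)\|_2\le(2^{1/T}-1)\|cW\|_2\le\|cW\|_2/T .
\]
We take the real inner product with $xW$. By hypothesis, $\Re\ip{xW}{cW}\to0$. Since $\Tr WxWy$ is real, $\Re\ip{xW}{\ii Wy}=0$. Finally,
\[
\ip{xW}{Wx}=\sum_{u,v}w_uw_v|x_{uv}|^2\ge2^{-M-1}\|xW\|_2^2 .
\]
Hence $\lim\|Wx\|_2=\|[x]\|\le2^{M+1}\|[c]\|/T$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:Gauss}
Let $\tau>0$. If $T$ is sufficiently large in terms of $m,M,R,\tau$, then
\[
\limsup\Delta(\{\omega[f(h)]\},\{\phi_{g(h)}\})\le\tau .
\]
\end{lem}

\begin{proof}
\emph{From the product model to the Gaussian model.} Choose Hermitian representatives of the elements of $\cK$, depending linearly on the element. For $x\in\cK$ let $U_n(x)=\bigotimes_ke^{\ii x_{[k]}}$. Let $\mu$ be the centred normal density on $\cK$ with covariance $S^2I$. Apply the isometry
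\[
\psi\longmapsto\bigl(x\mapsto\sqrt{\mu(x)}\,U_n(x)\psi\bigr)\in L^2(\cK)\otimes\bigotimes_k\cH_k
\]
and trace out the second factor. The output on $L^2(\cK)$ has kernel
\[
\sqrt{\mu(x)\mu(x')}\ \Tr\bigl(\omega[f(h)]\,U_n(x')^*U_n(x)\bigr).
\]
By parts (b) and (d) of Lemma~\ref{lem:calc}, this converges pointwise to
\[
\sqrt{\mu(x)\mu(x')}\ \phi_{g(h)}\bigl(D(\ii x')^*D(\ii x)\bigr).
\]
The limit is the kernel of the density operator $\varrho_h$ obtained from $|g(h)\rangle$ by the same construction. By dominated convergence the outputs converge weakly to $\varrho_h$. A sequence of density operators that converges weakly to a density operator converges in trace norm \cite{DA}.

It remains to recover $\phi_{g(h)}$ from $\varrho_h$. Write $D(\ii x)D(\ii y)=\kappa(x,y)D(\ii x+\ii y)$, and define $(\lambda(y)\psi)(x)=\kappa(x,y)\psi(x+y)$ on $L^2(\cK)$. The $\lambda(y)$ are strongly continuous and obey the same Weyl relations as the $D(\ii y)$. In both representations the central variables have spectral measure equivalent to Lebesgue measure. By the Stone--von Neumann theorem, $D(\ii y)\mapsto\lambda(y)$ extends to a normal representation of $\cM(\cK)$, and so defines a channel. Directly from the kernel,
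\[
\Tr\varrho_h\lambda(y)=\phi_{g(h)}(D(\ii y))\int\sqrt{\mu(x)\mu(x+y)}\,dx
=\phi_{g(h)}(D(\ii y))\,e^{-\|y\|^2/(8S^2)} .
\]
By \eqref{eq:char}, the resulting state is the average of $\phi_{g(h)+z}$ over a centred normal $z\in\cK$ with covariance $I/(16S^2)$. Its distance from $\phi_{g(h)}$ tends to $0$ as $S\to\infty$.

\emph{From the Gaussian model to the product model.} Fix $0<s<1$ and put $s'=\sqrt{1-s^2}$. Let $\pi_\cN$ be the real orthogonal projection onto $\cN$. Consider the following channel on the Fock space. Split $|\zeta\rangle$ into $|s'\zeta\rangle\otimes|s\zeta\rangle$ with a beam splitter. Make a heterodyne measurement on the second factor. Its outcome is $s\zeta+Z$, with $Z$ standard complex normal and $\mathbb E\|Z\|^2=\dim\cV$. Displace the first factor by $-(s'/s)\pi_\cN(s\zeta+Z)$. The output is the average of the coherent states
\[
|s'\zeta+\nu\rangle,\qquad \nu=-s'\pi_\cN\zeta-(s'/s)\pi_\cN Z\in\cN .
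\]
This output is unchanged when $\zeta$ is translated by an element of $\cN$. Coherent states span a dense subspace of the trace class. So the dual of the channel takes values in the commutant of $\{D(\nu):\nu\in\cN\}$, which equals $\cM(\cK)$ by Araki's duality theorem \cite{Araki}. The channel can therefore be applied to $\phi_{g(h)}$. For $\zeta=g(h)$ we have $\mathbb E\|\nu\|\le R+\sqrt{\dim\cV}/s$.

With arbitrarily small error, we may replace each of these random vectors $\nu$ by a finitely valued one in $\cN$. Only finitely many coherent vectors $|[c]\rangle$ then occur. By Lemma~\ref{lem:calc}(b) and Lemma~\ref{lem:Uhl} with $\cH_0=\C$, there are channels sending them asymptotically to the pure states given by the vectors $\Phi(cW)$. A partial trace then produces $\omega[cW]$.

In particular, for $\nu=[c]$ the vector $|s'g(h)+\nu\rangle$ is sent to $\omega[s'f(h)+cW]+o(1)$. By Lemma~\ref{lem:gauge} and parts (a) and (e) of Lemma~\ref{lem:calc}, the averaged output is asymptotically within
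\[
2(1-s')R+\frac{2^{M+3}}{T}\Bigl(R+\frac{\sqrt{4m(M+1)T}}{s}\Bigr)
\]
of $\omega[f(h)]$. Choose first $s$ small and then $T$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:GP}}

Consider a null array. Because of the added summands, the partial isometry in the polar decomposition of $\sqrt{\rho_{k,i}}\sqrt{\rho_{k,0}}$ extends to a unitary $U_{k,i}$. Define $\xi_i$, $1\le i\le m$, by $(W+\xi_i)_{[k]}=\sqrt{\rho_{k,i}}\,U_{k,i}$. Then $W(W+\xi_i)\ge0$, and
\[
\|(\xi_i)_{[k]}\|_2=b(\rho_{k,0},\rho_{k,i}),\qquad
\ip{W_{[k]}}{(\xi_i)_{[k]}}=-\tfrac12\|(\xi_i)_{[k]}\|_2^2 .
\]
So the $\xi_i$ satisfy the assumptions of Section~\ref{sec:dec}. Identify $H$ with the origin and the standard basis of $\R^m$. Then $\cS^{(n)}=\{\omega[\xi(h)]\}$.

Apply Lemmas~\ref{lem:dec}, \ref{lem:calc}(a), \ref{lem:coh}, \ref{lem:Poi} and \ref{lem:Gauss} in this order. Along a subsequence we obtain
\begin{equation}\label{eq:final}
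\limsup\Delta(\cS^{(n)},\cG\otimes\cP^{(n)})\le4\tau,\qquad
\cG=\{|v(h)\rangle\langle v(h)|\otimes\phi_{g(h)}\}.
\end{equation}
Here $\cG$ is a fixed Gaussian shift model, and the intensities of $\cP^{(n)}$ have bounded trace.

Suppose the theorem failed for some $m,R,\varepsilon$. For each $n$ there would be an $(R,1/n)$-product model with no $\varepsilon$-approximation for $C=n$. These models form a null array, and \eqref{eq:final} with $\tau=\varepsilon/5$ gives a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:Lind}}

With $\xi_i$ as in the preceding proof, consider a fourth condition:
\begin{itemize}
\item[(iv)] $\|\xi_iQ_\beta\|_2\to0$ for all $i$ and all $\beta>0$.
\end{itemize}
We prove (iv)$\Rightarrow$(i)$\Rightarrow$(iii)$\Rightarrow$(iv) and (iv)$\Leftrightarrow$(ii).

\medskip\noindent\emph{(iv) implies (i).}
The term $\xi_iQ_\beta$ in Lemma~\ref{lem:dec} can be absorbed in the remainder. So \eqref{eq:final} holds without $\cP^{(n)}$. This applies within every subsequence and for every $\tau$, whence $\inf_\cG\Delta(\cS^{(n)},\cG)\to0$.

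\medskip\noindent\emph{(i) implies (iii).}
Fix $h$. The fidelity and the affinities $A_s(\rho,\sigma)=\Tr\rho^s\sigma^{1-s}$, $0<s<1$, do not decrease under channels \cite{Uhlmann,Petz}. They are also uniformly continuous in trace norm, by H\"older's inequality and the bound $\|\rho^s-\sigma^s\|_{1/s}\le\|\rho-\sigma\|_1^s$ \cite{Ando}, applied fibrewise on hybrid algebras. Hence their values for the pair $(0,h)$ in $\cS^{(n)}$ and in $\cG^{(n)}$ differ by $o(1)$.

For $0<\Re z<1$ and $p,q\ge0$, put $k_z(p,q)=zp+(1-z)q-p^zq^{1-z}$. There is an absolute constant $C_1$ with
\begin{equation}\label{eq:kz}
|k_z(p,q)|\le C_1(1+|z|^2)(\sqrt p-\sqrt q)^2 .
\end{equation}
This follows from Taylor's formula when $p/q\in[1/4,4]$. Otherwise it follows from $(\sqrt p-\sqrt q)^2\ge\max(p,q)/4$. For a function $\psi$ on the strip, let
\[
\mathcal I(\psi):=\int_\R\psi(\tfrac12+\ii t)\,\frac{dt}{\cosh\pi t}.
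\]
From $\int e^{\ii ut}\,dt/\cosh\pi t=1/\cosh(u/2)$ we get
\begin{equation}\label{eq:I}
\mathcal I\bigl(k_z(p,q)\bigr)=\frac{(p-q)^2}{2(p+q)},\qquad \mathcal I\bigl(z(1-z)\bigr)=\frac12 .
\end{equation}

For two states, $1-\Tr\rho^z\sigma^{1-z}=\sum_{u,v}k_z(p_u,q_v)|\ip{e_u}{e'_v}|^2$. H\"older's inequality gives $A_{1/2}\ge\Fid^2$, so
\[
\sum_{u,v}(\sqrt{p_u}-\sqrt{q_v})^2|\ip{e_u}{e'_v}|^2=2-2A_{1/2}\le2b^2 .
\]
Thus the holomorphic functions $\psi_n(z):=\sum_k(1-\Tr\rho_{k,0}^z\rho_{k,h}^{1-z})$ are $O(1+|z|^2)$, uniformly in $n$. Since the array is null, the product states satisfy
\[
-\log A_s=\psi_n(s)+o(1),\qquad -2\log\Fid=\sum_kb(\rho_{k,0},\rho_{k,h})^2+o(1).
\]
By \eqref{eq:I}, $\mathcal I(\psi_n)=\sum_k\chi(\rho_{k,0},\rho_{k,h})$.

Put $\cG^{(n)}$ in normal form. Its two states differ by a classical shift $u$ and by displacements $\alpha_j\in\C$ of thermal states $(1-\lambda_j)\sum_N\lambda_j^N|N\rangle\langle N|$, with $0\le\lambda_j<1$. The standard formulas for such pairs \cite{PL,PS} are $-\log A_s=\psi_n^{\cG}(s)$, where
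\[
\psi^{\cG}_n(z)=\frac{z(1-z)}2|u|^2+\sum_j|\alpha_j|^2\frac{(1-\lambda_j^z)(1-\lambda_j^{1-z})}{1-\lambda_j},
\]
and
\[
-2\log\Fid=\frac{|u|^2}4+\sum_j|\alpha_j|^2\frac{1-\lambda_j}{1+\lambda_j}.
\]
Now $(1-\lambda^z)(1-\lambda^{1-z})=k_z(1,\lambda)+k_z(\lambda,1)$. So \eqref{eq:I} shows that every Gaussian pair satisfies $-2\log\Fid=\mathcal I(\psi_n^{\cG})$. Also, \eqref{eq:kz} bounds $|\psi_n^{\cG}(z)|$ by a constant times $(1+|z|^2)\psi_n^{\cG}(1/2)$.

The affinities and fidelities of the product states stay away from zero. Hence $\psi_n-\psi_n^{\cG}\to0$ on $(0,1)$, and $\psi_n^{\cG}(1/2)$ is bounded. Vitali's theorem extends the convergence to the strip. Dominated convergence then gives
\[
\sum_k\chi(\rho_{k,0},\rho_{k,h})=\mathcal I(\psi_n^{\cG})+o(1)=\sum_kb(\rho_{k,0},\rho_{k,h})^2+o(1),
\]
which is (iii).

\medskip\noindent\emph{(iii) implies (iv).}
At one site, write $A=\sqrt\rho$ and $B=\sqrt\sigma\,U=A+\xi$, with $\|\xi\|_2=b(\rho,\sigma)$. For a projection $Q$ and $t>0$, put
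\[
Y_1=\xi-tBQ,\qquad Y_2=\xi+tAQ .
\]
Then $AY_1^*+Y_2B^*=\sigma-\rho$. Taking matrix elements,
\[
(q_v-p_u)\ip{e_u}{e'_v}=\sqrt{p_u}\,\ip{e_u}{Y_1^*e'_v}+\sqrt{q_v}\,\ip{e_u}{Y_2U^*e'_v}.
\]
The Schwarz inequality and summation over $u,v$ give
\[
2\chi(\rho,\sigma)\le\|Y_1\|_2^2+\|Y_2\|_2^2
=2\|\xi\|_2^2-2t\|\xi Q\|_2^2+t^2(\|AQ\|_2^2+\|BQ\|_2^2).
\]
The case $Q=0$ shows that $\Lambda\ge0$. Taking the blocks of $Q_\beta$ and summing over the sites,
\[
\|\xi_iQ_\beta\|_2^2\le\frac1t\sum_k\Lambda(\rho_{k,0},\rho_{k,i})
+\frac t2\bigl(\|WQ_\beta\|_2^2+\|(W+\xi_i)Q_\beta\|_2^2\bigr).
\]
The last bracket is bounded in $n$. Let $n\to\infty$ and then $t\to0$.

\medskip\noindent\emph{(iv) implies (ii).}
Fix $i$ and $\tau$. Within any subsequence, apply Lemma~\ref{lem:dec} and the construction of Section~\ref{sec:gauss}, with $2^{M+2}R/T\le\tau$. Decomposing $g_i$ along $\cK\oplus\cN$ gives $f_i=xW+cW$, with $x\in\cA$ Hermitian, $[c]\in\cN$ and $\|[c]\|\le R$. Put $x'=x+a_i+a_i^*$, and take $y$ from Lemma~\ref{lem:gauge}. Then
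\[
\limsup\|\xi_i-x'W-\ii Wy\|_2\le2\tau .
\]
The ranges of $W$ and $\xi_i$ lie in the original spaces $\cH_k$. Multiplying on the left by the projection onto these spaces, we may therefore replace $x'$ by its compression to them. Since $\|x'\|+\|y\|\to0$,
\[
\limsup\|W+\xi_i-e^{x'}We^{\ii y}\|_2\le2\tau .
\]
Choosing $L=2x'_{[k]}$ shows that the sum in (ii) has upper limit at most $4\tau^2$ along the further subsequence. As $\tau$ and the initial subsequence are arbitrary, (ii) follows.

\medskip\noindent\emph{(ii) implies (iv).}
Fix $i$. Letting $\varepsilon$ tend to $0$ slowly in (ii), we find a Hermitian $x=e^{L/2}-1$ with $\|x\|\to0$, and an amplitude $W+xW+r$ of $\bigoplus_k\rho_{k,i}$ with $\|r\|_2\to0$. For $S\ge0$ we have $\Fid(\rho,S\rho S)=\Tr\rho S$, and hence $b(\rho,S\rho S)=\|(S-1)\sqrt\rho\|_2$. The triangle inequality therefore gives $\|xW\|_2-\|\xi_i\|_2\to0$.

Evaluate $\Tr x(\bigoplus_k\rho_{k,i}-W^2)$ with each of the amplitudes $W+\xi_i$ and $W+xW+r$. This gives $\Re\ip{xW}{\xi_i}=\|xW\|_2^2+o(1)$. Hence $\|\xi_i-xW\|_2\to0$, and
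\[
\|\xi_iQ_\beta\|_2\le\|x\|\,\|WQ_\beta\|_2+o(1)\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:Holevo}}

Fix $r$ and $\varepsilon>0$. It is enough to show that every subsequence has a further subsequence along which the supremum in the theorem can eventually be made at most $\varepsilon$. The same then holds for all large $n$, and we may let $r\to\infty$ and $\varepsilon\to0$ slowly with $n$.

Put $L_i=\bigoplus_kL_{k,i}$ and $\xi_i=L_iW/2$. These satisfy the assumptions of Section~\ref{sec:dec}, and $\|\xi_iQ_\beta\|_2\le\|L_i\|\,\|WQ_\beta\|_2\to0$. By \eqref{eq:linear} and Lemma~\ref{lem:calc}(a),
\[
\sup_{|h|\le r}\Bigl\|\bigotimes_k\rho_{k,h}-\omega[\xi(h)]\Bigr\|_1\to0 .
\]
The choice $X=J^{-1}L$, $V=2J^{-1}$ shows that $C^{(n)}$ is bounded. Take $X_i=\bigoplus_kX_{k,i}$ and $V^{(n)}$ attaining $C^{(n)}$ up to $o(1)$. Along a subsequence, $V^{(n)}\to V$. In particular the $\|X_iW\|_2$ are bounded.

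Let $0<\tau<1$. Constants in $O(\tau)$ below do not depend on $\tau$. Apply Lemmas~\ref{lem:dec}, \ref{lem:coh} and \ref{lem:Gauss}, with $H$ a $\tau$-net of the ball $|h|\le r$ and with $2^{M+2}/T\le\tau$. Let $\cV_0$ be the complex span of the $v_i$, and put
\[
\widehat\cV=\cV_0\oplus\cV,\qquad \widehat\cK=\cV_0\oplus\cK,\qquad \widehat g_i=v_i\oplus g_i .
\]
We obtain channels that send the product states to within $O(\tau)$ of the states $\phi_{\widehat g(h)}$ on $\cM(\widehat\cK)$. By Lemma~\ref{lem:calc}(a) and \eqref{eq:char}, this holds on the whole ball for large $n$.

Since $a_iW$ is orthogonal to $\cA W$, the space $\widehat\cV$ consists of the classes $[c]$ with $c$ in the span of $\cA$ and the $a_i$. Along a further subsequence, define $u_i\in\widehat\cV$ by
\[
\ip{u_i}{[c]}=\lim\ip{X_iW}{cW}.
\]
Bessel's inequality gives $[\ip{u_i}{u_j}]\le V$. The constraint on $X_i$ reads $2\Re\ip{X_iW}{\xi_j}=\delta_{ij}$, so $2\Re\ip{u_i}{\widehat g_j}=\delta_{ij}+O(\tau)$. For Hermitian $y$ we have $\Re\ip{X_iW}{\ii Wy}=0$. By Lemma~\ref{lem:gauge}, the component of $u_i$ in $\cN$ is therefore $O(\tau)$. Hence the components $u'_i$ in $\widehat\cK$ satisfy
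\[
2\Re\ip{u_i'}{\widehat g_j}=\delta_{ij}+O(\tau),\qquad [\ip{u_i'}{u_j'}]\le V':=V+C_2\tau I ,
\]
for a constant $C_2$.

We now use Holevo's measurement with an ancilla \cite{Holevo}. Choose $u''_i\in\C^d$ with Gram matrix $V'-[\ip{u'_i}{u'_j}]$, and adjoin $d$ modes in the vacuum. The vectors $u_i'\oplus u_i''$ have the real Gram matrix $V'$. So the generators of the groups $t\mapsto D(\ii t(u_i'\oplus u_i''))$ commute. By \eqref{eq:char}, their joint measurement has law $N((I+O(\tau))h,V')$. Composing with the channels gives estimators whose laws are within $O(\tau)$ of this law in total variation, uniformly for $|h|\le r$.

Finally, project the estimate onto a ball of radius $r'$. Choose $r'$, before $\tau$, so large that the projection of $N(h,V)$ has mean $\mu_h$ and covariance $V_h$ with
\[
|\mu_h-h|+|\Tr G(V_h-V)|\le\varepsilon/2\qquad(|h|\le r).
\]
The first and second moments of the projected estimate are expectations of bounded continuous functions. Since $C^{(n)}\to\Tr GV$, a sufficiently small $\tau$ gives the required bound. \qed

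\end{document}
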